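# Limits of Compositional Three-valued Abstraction for Strategy Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-valued abstraction evaluates a Strategy Logic formula on a quotient of a game, using must- and may-strategies. The semantics proposed for this purpose by Belardinelli et al. (IJCAI 2023) is not sound, and we ask how far it can be repaired. We consider all *compositional* semantics: those that keep its clauses for quantifiers, bindings and Boolean connectives, with arbitrary objects as strategies and arbitrary rules for temporal operators. Under perfect recall, every such semantics that is sound, and conservative for ATL\*, has an undecidable model checking problem, already on one four-state model with two agents. If its verdicts on each strategy profile are consistent with a single play, the problem is at least as hard as true arithmetic, and we construct a semantics that attains this bound. No sound compositional semantics is conservative for the one-goal fragment. With memoryless strategies, none is conservative even for ATL\*.

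## 1 Introduction

Strategy Logic (SL) [Mogavero et al., 2014] extends ATL\* [Alur et al., 2002] with explicit quantification over strategies, which lets it express solution concepts such as Nash equilibria. Its model checking problem is decidable but non-elementary, and the models of interest are large. Belardinelli et al. [2023] therefore proposed to merge states and to evaluate formulas on the quotient with three truth values. To establish a formula, their existential quantifiers range over *must*-strategies and their universal ones over *may*-strategies. They state that this semantics is *conservative*, meaning classical on ordinary games (their Theorem 3.3), and *sound*, meaning that definite verdicts carry over to the concrete game (their Preservation Theorem 4.2).

The two statements cannot both hold. A quotient by bisimulation is an ordinary game, and SL is known to distinguish bisimilar games [Mogavero et al., 2012; Gutierrez et al., 2019]. Soundness is the one that fails, because concrete strategies can tell apart histories that the quotient merges (Example 4.2). The natural response is to change the abstract strategies and settle for conservativeness on a bisimulation-invariant fragment, such as ATL\* or one-goal SL. We determine what this response can achieve.

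**Our Contribution.** In Sec. 3 we define compositional semantics, without assuming anything about what an abstract strategy is. We call such a semantics *play-based* if the temporal formulas it establishes for a strategy profile can all hold on one play. Our results are as follows.

| Concrete strategies | Conservative for | Sound compositional semantics |
|---|---|---|
| perfect recall | ATL\* | All are undecidable (Sec. 4.3). |
| perfect recall | ATL\* | All play-based ones are hard for true arithmetic (Sec. 4.4), and one attains this bound (Sec. 5). |
| perfect recall | one-goal SL | None exists (Sec. 6, three agents). |
| memoryless | ATL\* | None exists (Sec. 6, two agents). |

The two complexity lower bounds use a single six-state game in which three bisimilar states are merged. They need little of conservativeness: it suffices to establish the LTL tautologies $\psi\vee\neg\psi$ and one ATL formula, which says that a variant of matching pennies cannot be won by force. They apply even to a semantics designed for this one game. Thus a compositional repair that retains these verdicts turns a decidable problem into an undecidable one.

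**Related Work.** Decidable three-valued abstraction is well established for temporal logics [Bruns and Godefroid, 1999] and alternating-time logics [Ball and Kupferman, 2006]. The non-invariance results above exclude conservativeness for all of SL. They leave room for conservativeness on invariant fragments, and they give no complexity bound. The may-strategies of Sec. 5 are a finite-memory form of the computation-based strategies of Gutierrez et al. [2019].

The closest undecidability result concerns SL with imperfect information, where quantifiers carry different observations [Berthon et al., 2021]. That result is about one given semantics, in which atoms may depend on hidden information. Here the merged information never affects an atom, and the semantics is unknown, so its properties must be derived from soundness. Pshenitsyn [2026] uses strategies as sets to interpret second-order arithmetic in SL *satisfiability*. We also use strategies as sets, but for model checking in a fixed finite game. Our argument follows the pattern of essential undecidability [Tarski et al., 1953].

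## 2 Reasoning about Strategies

### 2.1 Syntax

Formulas of SL are in negation normal form:
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi\mid(a,x)\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi .$$
We write $\neg\varphi$ for the dual of $\varphi$, and derive $\to$, $\mathsf F$ and $\mathsf G$ as usual. If the agents are $a_1,\dots,a_k$, then $[x_1,\dots,x_k]$ abbreviates the bindings $(a_1,x_1)\cdots(a_k,x_k)$.

A *goal* is a formula $[x_1,\dots,x_k]\psi$ with $\psi$ in LTL. A *goal combination* is built from goals with $\wedge$ and $\vee$. A *flat* formula is built from goals with $\wedge,\vee,\exists,\forall$.

A *one-goal sentence* is a quantifier prefix followed by a goal with distinct variables. It is an *ATL\* sentence* if the prefix alternates at most once. These are the formulas $\langle\!\langle C\rangle\!\rangle\psi$ and their negations. Our negative results do not need nested strategic modalities.

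### 2.2 Two-valued Semantics

A *concurrent game structure* (CGS) has finite sets $Ag$, $St$, $Act$ of agents, states and actions, a labelling of states by atoms, and a transition function $\tau:St\times ACT\to St$, where $ACT=Act^{Ag}$.

A (perfect-recall) *strategy* is a function $f:St^*\to Act$, whose argument lists the states visited after the current one. Its *translation* by $h$ is $h'\mapsto f(hh')$. An assignment $\chi$ maps variables and agents to strategies. Quantifiers range over all strategies, and $(a,x)$ assigns $\chi(x)$ to $a$. Temporal operators are evaluated along the unique play of the agents' strategies, with $\chi$ translated by the prefix played so far.

In the *memoryless* variant, strategies depend only on the current state. We assume perfect recall unless stated otherwise.

## 3 Compositional Three-valued Semantics

### 3.1 Three-valued Abstraction

We recall the construction of Belardinelli et al. [2023]. Given a CGS $G$ and an equivalence $\approx$ on its states, the states of the *abstract model* $\mathcal A(G)$ are the classes $[t]$.

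- The may-successors of $[t]$ under $\alpha\in ACT$ are the classes $[\tau(t',\alpha)]$ with $t'\approx t$. If there is only one, it is also a must-successor. Otherwise there is no must-successor.
- $Act^{must}$ is a maximal set of actions whose joint actions have must-successors everywhere.
- An atom is $\top$ or $\bot$ at $[t]$ if it has that value throughout the class. Otherwise it is undefined.

In their semantics, $\exists x\,\varphi$ is $\top$ if $\varphi$ is $\top$ for some must-strategy, and $\bot$ if $\varphi$ is $\bot$ for all may-strategies. The clauses for $\forall$ are dual, bindings update the assignment, and $\wedge,\vee$ are minimum and maximum. A temporal formula is $\top$ if its truth condition, with "true" read as $\top$, holds on all may-plays. It is $\bot$ if its falsity condition, with "false" read as $\bot$, holds on some must-play. Their strategies map sequences of abstract states to $Act$ (may) or to $Act^{must}$ (must).

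**Definition 3.1 (Soundness and Conservativeness).** A three-valued semantics on abstract models is *sound* if, for all $G$, $\approx$ and $t$, each sentence that is $\top$ (resp. $\bot$) at $[t]$ is true (resp. false) at $t$. It is *conservative* for a fragment if the sentences of that fragment receive their classical values whenever the abstract model is an ordinary CGS.

### 3.2 Interpretations

Our lower bounds concern only the verdict $\top$, on flat sentences, at one abstract state.

**Definition 3.2 (Interpretation).** An *interpretation* consists of arbitrary sets $Must\subseteq May$ and, for each profile $\vec f\in May^{Ag}$, a set $T(\vec f)$ of LTL formulas. We require that $\psi\vee\psi'\in T(\vec f)$ iff $\psi\in T(\vec f)$ or $\psi'\in T(\vec f)$. Under an assignment of elements of $May$ to variables, flat formulas are *verified* as follows:

- $[\vec x]\psi$ is verified iff $\psi\in T(\vec f)$, where $\vec f$ is assigned to $\vec x$;
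- a conjunction is verified iff both conjuncts are, and a disjunction iff some disjunct is;
- $\exists x\,\varphi$ is verified iff $\varphi$ is verified for some $x\in Must$;
- $\forall x\,\varphi$ is verified iff $\varphi$ is verified for all $x\in May$.

The interpretation is *play-based* if, for each $\vec f$, some infinite sequence of valuations satisfies all of $T(\vec f)$. It is *sound at* a concrete state $t$ if all verified sentences are true at $t$.

A semantics is *compositional* if, at each abstract state, the flat sentences with value $\top$ are those verified by some interpretation. It is *play-based* if these interpretations can be chosen play-based. The semantics of Sec. 3.1 has both properties: for the second, take any may-play and resolve undefined atoms arbitrarily. Definition 3.2 also admits strategies that observe actions, that are nondeterministic, or that are not functions of histories at all.

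An interpretation satisfies *excluded middle* if it verifies the ATL\* sentence $\forall\vec x\,[\vec x](\psi\vee\neg\psi)$ for every LTL formula $\psi$.

**Lemma 3.3 (Transfer).** *Let an interpretation be sound at $t$ and satisfy excluded middle, and let $\theta$ be a goal combination.*

1. *Under every assignment, at least one of $\theta,\neg\theta$ is verified.*
2. *Under every assignment into $Must$, exactly one of them is verified.*
3. *If $\theta$ is true at $t$ for all concrete strategies, then it is verified under every assignment into $Must$.*

*Proof.* For goals, item 1 follows from excluded middle and the rule for disjunctions in $T$. It extends to goal combinations by induction. If item 2 failed, the false sentence $\exists\vec x(\theta\wedge\neg\theta)$ would be verified. If item 3 failed, then by item 1 the false sentence $\exists\vec x\,\neg\theta$ would be verified. ∎

In particular, goal combinations obey classical propositional logic on $Must$. The lemma and its proof also hold in the memoryless variant.

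## 4 Lower Bounds for Sound Abstraction

### 4.1 The Game

**Definition 4.1 (The Game $H$).** The agents are $a,b$ and the actions are $0,1,\bar0,\bar1$. The states $q,q_0,q_1$ are labelled with the atom $c$. The sinks $e_0,e_1,\ell$ are labelled with their own names. The *bit* of an action is 1 for the action $1$, and 0 for the other three. At a state labelled $c$, suppose that $b$ plays an action $\beta$ with bit $j$.

- If $a$ plays $0$ (*waits*), the play continues.
- If $a$ plays $1$ (*stops*), the play moves to $e_j$.
- If $a$ plays $\bar\imath$ (*demands* $i\in\{0,1\}$), the play continues if $\beta=i$ and moves to $\ell$ otherwise.

To continue means to move from $q$ to $q$, and from $q_0$ or $q_1$ to $q_j$. The relation $\approx$ merges $q,q_0,q_1$.

The abstract model $\mathcal A(H)$ is an ordinary CGS with four states, isomorphic to the part of $H$ reachable from $q$. Rounds are numbered from 0.

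From $q$, a strategy amounts to a word in $Act^\omega$. From $q_1$, it amounts to a function of the bits that $b$ has played. Hence, from $q_1$, a strategy bound to $b$ emits a fixed sequence of bits for as long as the play continues, whatever $a$ does.

We use the following goal combinations, where $p=p_0\cdots p_{n-1}\in\{0,1\}^n$:
$$\begin{aligned}
Safe(z,v)&=[z,v]\,\mathsf G\neg\ell, & Show_i^j(y,v)&=[y,v](\mathsf X^ic\wedge\mathsf X^{i+1}e_j),\\
E(u,v)&=[u,v]\,\mathsf Fe_1, & Stop_i(y)&=Show^1_i(y,y),\\
Num(u)&=E(u,u), & Pre_p(\vec y,v)&=\textstyle\bigwedge_{i<n}Show_i^{p_i}(y_i,v).
\end{aligned}$$
At $q$, $Stop_i(y)$ holds iff the word $y$ begins with $0^i1$, and $Num(y)$ holds iff this is so for some $i$. Finally, let
$$\sigma=\forall z\,\exists v\,Safe(z,v).$$
This is the ATL formula $\neg\langle\!\langle a\rangle\!\rangle\mathsf F\ell$. It is true at all three merged states, since $v$ can meet the demands of $z$.

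**Example 4.2.** Consider $\forall x\forall u\forall v\,([x,u]\mathsf G\neg e_1\vee[x,v]\mathsf F\neg c)$. It is true at $q$, because a word $x$ that contains $1$ reaches a sink against every opponent. So the semantics of Sec. 3.1 gives it the value $\top$ at $[q]$. But it is false at $q_1$. Let $x$ wait at $q_1$ and stop at $q_0$, let $u$ play $0$ at $q_1$ and $1$ at $q_0$, and let $v$ always play $1$. The example works with memoryless strategies too.

### 4.2 What Soundness Forces

Call an interpretation *adequate* if it is sound at $q$ and at $q_1$, satisfies excluded middle, and verifies $\sigma$. Fix an adequate interpretation. We show that the elements of $Must$ carry bit sequences, and that elements of $May$ can select among them.

**Lemma 4.3 (Forcing).** *Let $p\in\{0,1\}^*$. Let $\theta(v,\vec y)$ be a goal combination that is true at $q$ whenever the word $v$ begins with $p$. Then there is $z\in May$ such that, for all $v,\vec y$ in $Must$, if $Safe(z,v)$ is verified then so is $\theta(v,\vec y)$.*

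*Proof.* The sentence $\forall z\exists v\exists\vec y\,(Safe(z,v)\wedge\neg\theta)$ is false at $q$, since $z$ can demand the letters of $p$ in turn. So it is not verified. Take $z\in May$ for which the rest of the sentence is not verified, and apply Lemma 3.3(1). ∎

Apply the lemma to $p=0^i1$ and $\theta=Stop_i(v)$. Since $\sigma$ is verified, we obtain $s_i\in Must$ with $Stop_i(s_i)$ verified. Fix $s_0,s_1,\dots$.

By Transfer at $q$, for each $v\in Must$ and each $i$ there is exactly one $j$ with $Show_i^j(s_i,v)$ verified. We call it the $i$-th *bit* of $v$ and write it $v(i)$. We call $u\in Must$ a *number* if $Num(u)$ is verified and some bit of $u$ is 1. Its *value* $|u|$ is the position of the first such bit.

**Lemma 4.4.**

1. *If $u$ is a number and $v\in Must$, then $E(u,v)$ is verified iff $v(|u|)=1$.*
2. *For each $p\in\{0,1\}^*$ that contains a 1, there is $z_p\in May$ such that every $v\in Must$ with $Safe(z_p,v)$ verified is a number whose bits begin with $p$. In particular, such a number exists.*
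3. *Let $W$ be a set of binary words of length $n\ge1$, all ending in 1. There is $x_W\in May$ such that, for all $v\in Must$, $E(x_W,v)$ is verified iff the first $n$ bits of $v$ form a word of $W$, and $\neg E(x_W,v)$ is verified iff they do not.*

*Proof.* (1) Let $i=|u|$. At $q$, the formula
$$\textstyle\bigwedge_{k\le i}Stop_k(y_k)\wedge Num(u)\wedge Pre_{0^i1}(\vec y,u)$$
implies that both $u$ and $y_i$ begin with $0^i1$. So it implies $E(u,v)\leftrightarrow Show_i^1(y_i,v)$. Apply Transfer with $y_k=s_k$.

(2) Let $n$ be the length of $p$. Apply Lemma 4.3 to
$$\textstyle\theta=\bigwedge_{i<n}Stop_i(y_i)\to\big(Num(v)\wedge Pre_p(\vec y,v)\big),$$
and take $y_i=s_i$. Existence follows from $\sigma$.

(3) Consider the sentence
$$\forall x\,\exists v\,\exists\vec y\ \Big(\bigvee_{p\in W}\big(Pre_p(\vec y,v)\wedge\neg E(x,v)\big)\vee\bigvee_{p\in\{0,1\}^n\setminus W}\big(Pre_p(\vec y,v)\wedge E(x,v)\big)\Big).$$
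We claim that it is false at $q_1$. Let $x$ wait for $n-1$ rounds and observe the word $r$ of bits played by $b$. It then stops if $r1\in W$, and waits forever otherwise. So $E(x,v)$ holds iff the first $n$ bits emitted by $v$ form a word of $W$. Whatever $\vec y$ is, $Pre_p(\vec y,v)$ implies that these bits are $p$. This proves the claim.

By soundness at $q_1$, there is $x_W\in May$ for which no disjunct is verified for any $v,\vec y$ in $Must$. Given $v$, take $y_i=s_i$ and let $p$ be the first $n$ bits of $v$, so that $Pre_p(\vec y,v)$ is verified. Then $\neg E(x_W,v)$ is not verified if $p\in W$, and $E(x_W,v)$ is not verified if $p\notin W$. Lemma 3.3(1) gives the rest. ∎

The logic has no universal quantifier over $Must$, but $\sigma$ provides a substitute. With $z$ fresh, put
$$\forall^\circ v\,\varphi\;=\;\forall z\,\exists v\,(Safe(z,v)\wedge\varphi).$$

**Lemma 4.5.** *Let $\varphi$ be flat, and fix the values of its free variables other than $v$.*

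1. *If $\varphi$ is verified for all $v\in Must$, then $\forall^\circ v\,\varphi$ is verified.*
2. *If $\forall^\circ v\,\varphi$ is verified, then for each $p$ that contains a 1, $\varphi$ is verified for some number $v$ whose bits begin with $p$.*

*Proof.* Item 1 holds because $\sigma$ is verified. For item 2, take $z=z_p$. ∎

### 4.3 Undecidability

We use Trakhtenbrot's theorem in the following form [Trakhtenbrot, 1953; Börger et al., 1997, Chapters 2–3]. *In first-order logic without equality over one binary relation symbol, no decidable set contains all valid sentences and excludes all sentences that fail in some finite structure.*

**Theorem 4.6 (Undecidability).** *The set of flat sentences verified by an adequate interpretation is undecidable.*

*Proof.* Let $\eta$ be a first-order sentence without equality over a binary symbol $R$. Introduce unary symbols $P_1,P_2,P_3$ and a binary symbol $E$. Obtain $\eta'$ from $\eta$ by relativising the quantifiers to $P_1$ and replacing each $R(u,v)$ with
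$$\exists y\,\big(P_2(y)\wedge\exists y'\,(P_3(y')\wedge E(y,u)\wedge E(y',y)\wedge E(y',v))\big).\tag{1}$$
Let $\zeta$ be the negation normal form of $(\forall v\,\neg P_1(v))\vee\eta'$. Every existential quantifier in $\zeta$ is relativised to some $P_k$.

For a subformula $\xi$ of $\zeta$, obtain a flat formula $\xi^\circ$ as follows. Read $E$ as the goal defined in Sec. 4.1, read $P_k(v)$ as $Num(v)\wedge E(x_k,v)$, and replace $\forall$ with $\forall^\circ$. Put
$$\varphi_\eta=\forall x_1\forall x_2\forall x_3\,\zeta^\circ .$$

*Case 1: $\eta$ is valid.* Fix $x_1,x_2,x_3\in May$. Make $Must$ into a first-order structure in which an atomic formula is true iff its translation is verified. Since $\eta$ is valid, $\zeta$ is true in this structure. True negative literals are verified by Lemma 3.3(1). By induction, using Lemma 4.5(1), the translation of every true subformula is verified. So $\varphi_\eta$ is verified.

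*Case 2: $\eta$ fails in a structure $(\{0,\dots,m-1\},R)$.* Let $n=3m+1$, and identify a binary word of length $n$ with the set of positions of its 1s. Define
$$\begin{aligned}
W_1&=\big\{\{i,\,2m+i,\,3m\}\cup\{m+j:R(i,j)\}\ :\ i<m\big\},\\
W_2&=\big\{\{m+j,\,2m+j,\,3m\}:j<m\big\},\\
W_3&=\big\{\{2m+j,\,3m\}:j<m\big\}.
\end{aligned}$$
Let $\mathfrak B$ be the structure on $W_1\cup W_2\cup W_3$ in which $P_k=W_k$, and $E(p,p')$ holds iff $\min p\in p'$.

Evaluate (1) in $\mathfrak B$, with $u$ the $i$-th word of $W_1$ and $v\in W_1$. If $y$ is the $j$-th word of $W_2$, then $E(y,u)$ says $R(i,j)$. The last two conjuncts say that $y'$ and $v$ are the $j$-th words of $W_3$ and $W_1$. So (1) defines a copy of $R$ on $W_1$, and $\zeta$ is false in $\mathfrak B$.

Take $x_k=x_{W_k}$. We claim that, for numbers $\vec v$ whose $n$-bit prefixes $\vec p$ lie in $\mathfrak B$,
$$\xi^\circ(\vec v)\text{ is verified}\ \Longrightarrow\ \mathfrak B\models\xi(\vec p).$$
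The proof is by induction on $\xi$.

- For literals, use Lemma 4.4(1), Lemma 4.4(3) and Lemma 3.3(2).
- Conjunctions and disjunctions are immediate.
- A witness $v$ for an existential quantifier verifies $Num(v)\wedge E(x_k,v)$ for some $k$. So it is a number with prefix in $W_k$, and the induction hypothesis applies.
- For a universal quantifier, apply Lemma 4.5(2) to each element $p$ of $\mathfrak B$.

Hence $\varphi_\eta$ is not verified.

The map $\eta\mapsto\varphi_\eta$ is computable, so Trakhtenbrot's theorem completes the proof. ∎

### 4.4 Hardness for True Arithmetic

*True arithmetic* is the first-order theory of $(\mathbb N,+,\times)$. Let $\mathrm{BIT}(i,j)$ mean that the binary digit of weight $2^i$ in $j$ is 1. Note that this implies $i<j$. The structure $(\mathbb N,\mathrm{BIT})$ is isomorphic to the hereditarily finite sets with membership [Ackermann, 1937]. These interpret arithmetic, so true arithmetic many-one reduces to the theory of $(\mathbb N,\mathrm{BIT})$.

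**Theorem 4.7 (Arithmetic).** *True arithmetic many-one reduces to the set of flat sentences verified by any adequate, play-based interpretation.*

*Proof.* *Step 1: every $v\in Must$ with $Num(v)$ verified is a number.* Some sequence of valuations satisfies $T(v,v)$, which contains $\mathsf Fe_1$. So $\mathsf X^n\neg e_1\notin T(v,v)$ for some $n$, and $[v,v]\mathsf X^ne_1$ is verified by excluded middle. At $q$, this goal and $\bigwedge_{i<n}Stop_i(y_i)$ imply $\bigvee_{i<n}Show_i^1(y_i,v)$. By Transfer, some bit of $v$ is 1.

*Step 2: the order.* A flat formula *represents* $S\subseteq\mathbb N^k$ if it is verified for exactly those tuples of numbers whose values are in $S$. Represented relations are closed under intersection and union. They are also closed under both quantifiers, by means of
$$\exists u\,(Num(u)\wedge\varphi)\qquad\text{and}\qquad\forall^\circ u\,(\neg Num(u)\vee\varphi).\tag{2}$$
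This follows from Step 1, Lemma 3.3, and Lemma 4.5 with $p=0^i1$.

By Lemma 4.4(1), $Eq(u,v)=E(u,v)\wedge E(v,u)$ represents equality, and its negation represents inequality. The formula $\exists y\,(Num(y)\wedge Eq(y,u)\wedge E(v,y))$ represents $\le$. Indeed, a witness has its first 1 at position $|u|$ and has a 1 at position $|v|$, and Lemma 4.4(2) provides a witness whenever $|u|\le|v|$. So $<$ and its complement are represented too.

*Step 3: an auxiliary relation.* For $x\in May$, let $D_x(i,j)$ hold iff there is a number $y$ with $|y|=i$, $y(j)=1$, and $E(x,y)$ verified. Put
$$\delta=Num(y)\wedge Eq(y,u)\wedge E(v,y)\wedge E(x,y),\qquad D^+=\exists y\,\delta,\qquad D^-=\forall^\circ y\,\neg\delta.$$
Let $u,v$ be numbers with values $i,j$. Then $D^+$ is verified iff $D_x(i,j)$ holds. If $D_x(i,j)$ fails, then $D^-$ is verified, by Step 1 and Lemmas 3.3(1) and 4.5(1).

The converse for $D^-$ holds when $x=x_W$ and $j<n$, where $n$ is the length of the words in $W$. To see this, let $y$ witness $D_x(i,j)$. Its $n$-bit prefix $p$ is in $W$, has its first 1 at $i$, and has a 1 at $j$. By Lemmas 4.4 and 3.3(2), no number with prefix $p$ verifies $\neg\delta$. So $D^-$ is not verified, by Lemma 4.5(2).

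For a first-order formula $\xi$ over $=$, $<$ and $D$, let $\xi^\circ$ be the flat formula obtained from its negation normal form by these translations. Induction gives two facts.

- (a) If $\xi$ is true in $(\mathbb N,<,D_x)$, then $\xi^\circ$ is verified.
- (b) The converse holds for $x=x_W$, provided that the parameters and quantifier bounds of $\xi$ keep the second argument of every $D$-literal below $n$.

*Step 4: the relation* BIT. Abbreviate $i<j\wedge D(i,j)$ by $B(i,j)$. Let $Good(m)$ be a formula with bounded quantifiers that says the following: for all $i\le m$ and $j<m$, $B(i,j+1)$ holds iff exactly one of $B(i,j)$ and $\forall k{<}i\,B(k,j)$ holds.

This is the rule for binary increment, and $B(i,0)$ is always false. Also, $B(i,j)$ and $\mathrm{BIT}(i,j)$ are both false when $i\ge j$. Hence $Good(m)$ holds iff $B(i,j)\leftrightarrow\mathrm{BIT}(i,j)$ for all $j\le m$ and all $i$. We claim that
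$$\forall x\,\big(\neg Good(j)\vee B(i,j)\big)^\circ\qquad\text{and}\qquad\forall x\,\big(\neg Good(j)\vee\neg B(i,j)\big)^\circ$$
represent BIT and its complement.

If $\mathrm{BIT}(i,j)$ holds, the first formula is verified by (a). Conversely, suppose that the first formula is verified. Let $W$ consist of the following words of length $j+2$, one for each $k\le j$:
$$\{k,\ j+1\}\cup\{j'\le j:\mathrm{BIT}(k,j')\}.$$
The word for $k$ has its first 1 at position $k$. By Lemma 4.4(2) and (3), $D_{x_W}(k,j')$ agrees with $\mathrm{BIT}(k,j')$ for all $k<j'\le j$. So $Good(j)$ is true for $D_{x_W}$. By (b), $B(i,j)$ is true, and therefore so is $\mathrm{BIT}(i,j)$. The same argument, with the same $W$, applies to the second formula.

Using (2), we can now compute from each sentence about $(\mathbb N,\mathrm{BIT})$ a flat sentence that is verified iff the given sentence is true. ∎

**Corollary 4.8.** *Let a compositional semantics be sound, and conservative for ATL\*. Then its model checking problem on the fixed model $\mathcal A(H)$ is undecidable. If the semantics is play-based, the problem is hard for true arithmetic.*

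*Proof.* The model $\mathcal A(H)$ is an ordinary CGS in which $\sigma$ and the sentences of excluded middle are true. So the interpretation at $[q]$ verifies them. It is sound at $q$ and $q_1$, hence adequate. ∎

Theorems 4.6 and 4.7 never refer to the contents of the abstract model. Storing more information about $H$ therefore does not help, as long as a verdict at $[q]$ must be correct for both $q$ and $q_1$.

## 5 A Semantics Attaining the Bound

A function on finite words is *finite-memory* if a finite automaton with output computes it.

**Definition 5.1 (Informed Semantics).** In an abstract model with state set $S$, a may-strategy is a finite-memory function $g:(ACT\times S)^*\to Act$. It is a must-strategy if it ignores the $ACT$ components and takes its values in $Act^{must}$.

A may-play from $s_0$ is a sequence $(\alpha_0,s_1)(\alpha_1,s_2)\cdots$ in which each $\alpha_i$ is prescribed by the agents' strategies on the preceding prefix, and $s_{i+1}$ is a may-successor of $s_i$ under $\alpha_i$. Must-plays use must-successors. Assignments are translated by prefixes of such plays. With these changes, the clauses are those of Sec. 3.1.

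No formula is both $\top$ and $\bot$, because must-strategies are may-strategies and must-plays are may-plays.

We need Rabin's basis theorem: *every nonempty set of labellings of a full finitely branching tree that is definable in monadic second-order logic (MSO) contains a finite-memory labelling* [Rabin, 1972]. The next lemma combines it with the usual encoding of strategies as tree labellings, found for instance in Laroussinie and Markey [2015].

**Lemma 5.2.** *If $\exists x\,\varphi$ is true at a state of a CGS under an assignment of finite-memory strategies, then it has a finite-memory witness.*

*Proof.* Strategies are labellings of the tree $St^*$, and the play they generate from a node is an MSO-definable path. By induction, truth of $\varphi$ at a node is an MSO property of the node and the labellings. Finite-memory labellings are themselves MSO-definable. So the set of witnesses is MSO-definable, and Rabin's theorem applies. ∎

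**Theorem 5.3 (Upper Bound).** *The informed semantics is compositional, play-based, sound for all of SL, and conservative for ATL\*, including nested modalities. Its model checking problem is many-one equivalent to true arithmetic.*

*Proof.* The first two properties hold for the same reasons as in Sec. 3.2.

*Soundness.* Let $t$ be a state of $G$. A may-strategy $g$ and a concrete strategy $f$ *agree at $t$* if
$$g\big((\alpha_0,[t_1])\cdots(\alpha_{n-1},[t_n])\big)=f(t_1\cdots t_n)$$
whenever the joint actions $\alpha_0,\dots,\alpha_{n-1}$ lead from $t$ through $t_1,\dots,t_n$. We record three facts.

1. Each finite-memory $f$ agrees with some may-strategy. That strategy recovers the concrete states by simulating $G$ from $t$.
2. Each must-strategy $g$ agrees with some finite-memory $f$, which applies $g$ to the classes of the states visited.
3. Suppose that an abstract and a concrete assignment bind all agents and agree at $t$. Then the joint actions and state classes of the concrete play form a may-play. No other sequence can be a must-play, since a must-successor of $[t_i]$ under $\alpha_i$ equals $[\tau(t_i,\alpha_i)]$. After $i$ rounds, the translated assignments agree at $t_i$.

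We show by induction on $\varphi$ that a definite value at $[t]$ under an abstract assignment is the truth value at $t$ under each finite-memory assignment that agrees with it. Literals, connectives and bindings are immediate, and temporal operators follow from fact 3.

If $\exists x\,\varphi$ is $\top$, fact 2 gives a concrete witness. Suppose that $\exists x\,\varphi$ is $\bot$ but true at $t$. Lemma 5.2 gives a finite-memory witness $f$, and fact 1 gives a may-strategy $g$ that agrees with it. Then $\varphi$ is $\bot$ for $g$ and true for $f$, contrary to the induction hypothesis. The case of $\forall$ is dual.

*Conservativeness.* In an ordinary CGS, each profile has one play, on which LTL formulas take their classical values. Moreover, $\varphi$ is $\bot$ iff $\neg\varphi$ is $\top$. It therefore suffices to show that true ATL\* sentences are $\top$. Let $\psi$ be the LTL formula of the goal.

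Suppose that the prefix is $\exists\vec x\,\forall\vec y$. Lemma 5.2 gives finite-memory witnesses for $\vec x$, which are must-strategies. Their play against may-strategies $\vec y$ is also their play against ordinary strategies that repeat the actions of $\vec y$ by round number. So it satisfies $\psi$.

Suppose that the prefix is $\forall\vec y\,\exists\vec x$, and fix may-strategies $\vec y$. We define a partial map $r$ from sequences of states to finite plays, starting with $r(\varepsilon)=\varepsilon$. Suppose that $r(h)$ is defined, and that some joint action extending $\vec y(r(h))$ leads from the state reached after $h$ to $s$. Choose one such $\alpha$ and put $r(hs)=r(h)(\alpha,s)$.

The maps $h\mapsto\vec y(r(h))$, extended arbitrarily, are ordinary strategies. Since the sentence is true, one of their outcomes satisfies $\psi$. The map $r$ is defined on its prefixes, and in the limit gives a play compatible with $\vec y$ that visits the same states. The plays that are compatible with $\vec y$ and satisfy $\psi$ thus form a nonempty $\omega$-regular language. It contains an ultimately periodic play. Repeating the other agents' actions in that play by round number gives the required must-strategies $\vec x$.

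Nested modalities are handled from the inside out, since a subsentence that has its classical value at every state behaves like an atom.

*Complexity.* Code automata by natural numbers. By induction on $\varphi$, we construct arithmetical definitions of the sets of pairs (assignment, state) at which $\varphi$ is $\top$ and at which it is $\bot$. Strategy quantifiers become number quantifiers.

For temporal operators, observe that translation changes only the current states of the automata. So the pairs reachable from a given pair form a computable finite graph, with may- and must-edges. Each temporal clause is a decidable property of this graph, once it is labelled with the values of the immediate subformulas. Hence the clause is arithmetical in those values.

The construction is effective, so model checking reduces to true arithmetic. Corollary 4.8 gives the converse. ∎

## 6 Limits of Conservativeness

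Theorem 5.3 extends neither to one-goal sentences nor to memoryless strategies, whatever complexity is allowed.

**Theorem 6.1 (One Goal).** *No sound compositional semantics is conservative for one-goal sentences with three agents.*

*Proof.* Take agents $a,b,d$, whose actions are denoted by $\alpha,\beta,\gamma\in\{0,1\}$. There are unlabelled states $r,r',k,k_0,k_1$, and sinks $e_\gamma$ and $o_{\alpha\beta}$ labelled with their own names. The transitions are as follows.

- If $\alpha=1$, both $r$ and $r'$ lead to $e_\gamma$.
- If $\alpha=0$, then $r$ leads to $k$, and $r'$ leads to $k_\gamma$.
- Each of $k,k_0,k_1$ leads to $o_{\alpha\beta}$.

Merge $r$ with $r'$, and $k$ with $k_0,k_1$. The abstract model is an ordinary CGS, isomorphic to the part reachable from $r$.

Suppose that such a semantics exists, and consider its interpretation at $[r]$. It satisfies excluded middle. Put $\mu=\mathsf{XX}(\neg o_{01}\wedge\neg o_{10})$. The sentence $\forall x\exists y\forall z\,[x,y,z]\mu$ is true at $r$, since $y$ can copy $x$. So it is verified.

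Conservativeness for existential sentences gives elements of $Must$ that verify
$$[s_0,y_0,z_0]\mathsf Xe_0,\qquad[s_1,y_1,z_1]\mathsf Xe_1,\qquad[w,y_2,z_2]\mathsf X(\neg e_0\wedge\neg e_1).$$
At $r$, these three goals imply, for every $y$,
$$\theta=\bigwedge_{i\in\{0,1\}}[s_i,y,z_i]\mathsf Xe_i\ \wedge\bigvee_{\beta\in\{0,1\}}\ \bigwedge_{i\in\{0,1\}}[w,y,z_i]\,\mathsf{XX}(o_{0\beta}\vee o_{1\beta}).$$
By Transfer, $\theta$ is verified for all $y\in Must$. Since $z_0,z_1\in May$, the sentence
$$\forall x\,\exists y\,\exists w\,\exists s_0\exists s_1\exists z_0\exists z_1\,\big(\theta\wedge[x,y,z_0]\mu\wedge[x,y,z_1]\mu\big)$$
is verified.

This sentence is false at $r'$. Let $x$ play 0 first, and then $i$ at $k_i$. The formula $\theta$ forces $z_i$ to begin with $i$, and forces $y$ to play the same action at $k_0$ and $k_1$. The last two conjuncts force $y$ to play $i$ at $k_i$. This contradicts soundness. ∎

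**Theorem 6.2 (Memoryless Strategies).** *In the memoryless variant, no interpretation for $H$ is adequate. Hence no sound compositional semantics is conservative for ATL\* sentences in that variant.*

*Proof.* Suppose that an adequate interpretation exists. At $q$, no memoryless strategy satisfies $Stop_1$. By Transfer and $\sigma$, the sentence $\forall z\exists v\,(Safe(z,v)\wedge\neg Stop_1(v))$ is verified.

It is false at $q_1$. Let $z$ demand 0 at $q_1$ and 1 at $q_0$. A safe $v$ then plays $0$ at $q_1$ and $1$ at $q_0$. Its play against itself begins $q_1q_0e_1$, so $Stop_1(v)$ holds.

The second claim follows as in Corollary 4.8, because $\sigma$ and the sentences of excluded middle remain true with memoryless strategies. ∎

## 7 Conclusion

Under perfect recall, a sound compositional abstraction for SL can be conservative for ATL\*, but not for all one-goal sentences. Conservativeness for ATL\* already makes model checking undecidable, and among play-based semantics the least possible complexity is that of true arithmetic.

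A sound and decidable method for full SL that handles the quotient $\mathcal A(H)$ must therefore give up compositionality, excluded middle, or the verdict on $\sigma$. Our bounds do not apply to such methods. We leave open whether conservativeness for CTL\* alone, which does not require $\sigma$, is compatible with soundness, compositionality and decidability.
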